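# On generalization far from the hyperplane: lower bounds for linear and projected classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where the errors of a learned classifier fall when noise-free labels are given by a hyperplane in a space of unrestricted dimension. Fix any bound on the margin distribution below distance $1/2$, and let $d$ be its effective dimension at sample size $m$. For learners that output a linear classifier, we show that the minimax probability of drawing a misclassified point at distance at least $\gamma$ from the target hyperplane is $\Theta(\sqrt d/(\gamma m))$, for $\gamma$ between $1/\sqrt d$ and a small constant. Without a margin assumption, and for fixed small $\gamma$, this rate is $m^{-1/2}$, whereas a nonlinear vote in a random projection attains $O(\log m/m)$. In a slightly smaller range of $\gamma$ the lower bound extends, up to a factor $(\log m)^{O(k)}$, to arbitrary functions of a $k$-dimensional linear projection, even one chosen after seeing the labeled sample.

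## 1 Introduction

A generalization bound says how often a classifier errs. It is also natural to ask where it errs. A point next to the true decision boundary may be ambiguous, but a point far from it is a clear case, and one expects clear cases to be learned quickly.

The projection profile of Garg, Har-Peled and Roth [GHR02] gives this expectation a quantitative form. They show that a random projection to $k$ dimensions flips the classification of a point at distance $|\nu|$ from a hyperplane with probability at most $3\exp(-\nu^2k/72)$. Their generalization bound averages such terms over the data and adds an estimation term of order $\sqrt{k\log m/m}$. They interpret the exponential as the share of the generalization error that is due to the point.

Their theorem concerns only the total error. We ask how far it can be strengthened to a guarantee for the distant points alone. Let the labels be given by a target hyperplane, and let $E_\gamma$ be the probability of drawing a point that is misclassified and lies at distance at least $\gamma$ from the target. The projected target has $E_\gamma\le 3\exp(-\gamma^2k/72)$ in expectation, whatever the distribution does near the boundary. Since there is no noise, one may hope to learn a classifier with

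$$E_\gamma\le 3e^{-c\gamma^2k}+O(k/m). \tag{1}$$

A weighted vote in the projected space does satisfy Eqn. 1, by standard arguments (Proposition 4.1). We show that a learner that outputs a linear classifier cannot, even with unlimited computation.

The answer depends on the margin distribution through one number. If at most an $F(t)$ fraction of the data lies closer than $t$ to the target, define the *effective dimension*

$$d=\min\Big\{m,\ \inf_{\kappa\ge1}\big(\kappa+mF(\kappa^{-1/2})\big)\Big\}. \tag{2}$$

This is the trade-off of [GHR02], with the mass near the hyperplane in place of the projection profile and with the estimation term of noise-free learning. Assume $F(t)=1$ for $t>1/2$. We prove two results.

- For $1/\sqrt d\le\gamma\le1/3000$, the minimax expected value of $E_\gamma$ for linear classifiers is $\Theta(\sqrt d/(\gamma m))$. It decays only as the first power of the distance, and it grows with the amount of data allowed near the boundary.
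- For $C/\sqrt d\le\gamma\le 1/C$, the same lower bound holds up to a factor $(\ln(\gamma\sqrt d))^{Ck}$ for every classifier that reads its input through $k$ learned linear functionals. This covers Boolean combinations of $k$ halfspaces, and networks whose first layer has width $k$.

With no margin assumption and fixed small $\gamma$, linear classifiers therefore need order $1/\varepsilon^2$ examples to reach $E_\gamma\le\varepsilon$, while $O(\log(1/\varepsilon)/\varepsilon)$ suffice in general. For the total error there is no such gap. In the same setting, a supervised projection needs $\Omega(\log m/\log\log m)$ dimensions to improve the exponent $1/2$, and a random projection to $O(\log m)$ dimensions already gives the exponent $1$.

Section 2 sets up the problem and Section 3 proves the lower bounds. Section 4 discusses their consequences and compares them with earlier work.

## 2 Preliminaries

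A *problem* is a pair $(\mathcal D,h)$, where $\mathcal D$ is a distribution on the unit sphere of some $\mathbb R^n$ and $h$ is a unit vector. The signed distance of $x$ from the target is $\nu(x)=h^Tx$. Its label is $y=\operatorname{sign}(\nu(x))$, with $\operatorname{sign}(0)=1$. We write $\|\cdot\|$ for the Euclidean norm, $I(\cdot)$ for an indicator, $e_l$ for a standard basis vector and $\mathbf 1$ for the all-ones vector.

**Definition 2.1 (distant error)** For a classifier $f:\mathbb R^n\to\{-1,1\}$, let

$$E_\gamma(f)=\Pr_{x\sim\mathcal D}\big[f(x)\ne y\ \text{ and }\ |\nu(x)|\ge\gamma\big].$$

**Definition 2.2 (margin distribution)** Throughout, $F:(0,\infty)\to[0,1]$ is nondecreasing and $F(t)=1$ for $t>1/2$. A problem *obeys* $F$ if $\Pr[|\nu(x)|<t]\le F(t)$ for all $t$. The number $d$ is given by Eqn. 2. The choice $F\equiv1$ imposes no assumption and gives $d=m$.

**Definition 2.3 (minimax errors)** A learner receives $m$ independent labeled examples. It may be randomized and may know $F$ and $\gamma$. Define

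$$\mathcal R=\inf_{\text{learners}}\ \sup_{(\mathcal D,h)\text{ obeying }F}\ \mathbb E\big[E_\gamma(f)\big],$$

where $f$ is the output and the supremum ranges over all dimensions $n$. Write $\mathcal R_{\rm lin}$ when the output must have the form $\operatorname{sign}(w^Tx+b)$. Write $\mathcal R_k$ when it must have the form $g(Ax)$, where $A$ has $k$ rows and $g:\mathbb R^k\to\{-1,1\}$ is measurable. Both $A$ and $g$ may depend on the sample.

Clearly $\mathcal R\le\mathcal R_{k+1}\le\mathcal R_k\le\mathcal R_{\rm lin}$. The next two lemmas record what classical arguments give. The first is the Perceptron analysis [Nov62, FS99], and the second is the argument of unseen points [EHKV89].

**Lemma 2.4** *There is a learner with linear output $f$ whose expected total error is at most $2d/m$, and for which $\mathbb E[\,|\nu(x)|\,I(f(x)\neq y)]\le\sqrt{2d}/m$. In particular, $\mathcal R_{\rm lin}\le\sqrt{2d}/(\gamma m)$ for every $\gamma>0$.*

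**Proof:** Run the Perceptron once through the sample, and let $U$ be its number of mistakes. The final weight vector has norm at most $\sqrt U$. Its inner product with $h$ is the sum of $|\nu(x_t)|$ over the mistakes, so that sum is at most $\sqrt U$.

If $U_\kappa$ examples have $|\nu|<\kappa^{-1/2}$, then $U-U_\kappa\le\sqrt{\kappa U}\le(\kappa+U)/2$. Hence $U\le\kappa+2U_\kappa$. Since also $U\le m$, we get $\mathbb EU\le2d$. Output the hypothesis held just before a uniformly random round. The claims follow from Jensen's and Markov's inequalities. ∎

Taking $\kappa=d/2$ in Eqn. 2 gives $F(\sqrt{2/d})\ge d/(2m)$ when $d\ge2$. This yields a simple test.

(∗) *Let $d\ge4$. A problem obeys $F$ if a set of mass at most $d/(2m)$ has $|\nu|\ge\sqrt{2/d}$ and all other points have $|\nu|\ge1/\sqrt2$.*

**Lemma 2.5** *If $\sqrt{2/d}\le\gamma\le1/2$, then $\mathcal R\ge1/(32\gamma^2m)$.*

**Proof:** Let $M=\lfloor1/(2\gamma^2)\rfloor$, so that $1/(4\gamma^2)\le M\le d$. Take orthonormal vectors $u_0,\dots,u_M$. Give mass $1/(2m)$ to each of $u_1,\dots,u_M$, and the rest to $u_0$. For independent uniform signs $y_t$, let $h=u_0/\sqrt2+\sum_ty_tu_t/\sqrt{2M}$. By (∗) this problem obeys $F$.

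Each $u_t$ with $t\ge1$ is at distance at least $\gamma$. It is absent from the sample with probability at least $1/2$, and is then misclassified with probability $1/2$. The expected distant error is thus at least $M/(8m)$. ∎

We will also use the $\varepsilon$-net theorem for halfspaces.

**Theorem 2.6 ([HW87, BEHW89])** *There is an absolute constant $C_0$ with the following property. For every distribution on $\mathbb R^k$ and every $0<p<1/2$, a sample of $\lceil C_0(k/p)\ln(1/p)\rceil$ independent points meets all closed halfspaces of mass at least $p$, with probability at least $0.99$.*

## 3 Margin Distribution based Lower Bounds

Lemmas 2.4 and 2.5 differ by a factor of order $\gamma\sqrt d$. Our main result is that linear classifiers must pay this whole factor.

**Theorem 3.1** *For every $F$, every $m$ and every $\gamma$ with $1/\sqrt d\le\gamma\le1/3000$,*

$$10^{-9}\,\frac{\sqrt d}{\gamma m}\ \le\ \mathcal R_{\rm lin}\ \le\ \frac{\sqrt{2d}}{\gamma m}.$$

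Arbitrary decision rules in a few learned dimensions do little better.

**Theorem 3.2** *There is an absolute constant $C$ such that, for every $F$, every $m$, every $k\ge1$ and every $\gamma$ with $C/\sqrt d\le\gamma\le1/C$,*

$$\mathcal R_k\ \ge\ \frac{\sqrt d}{\gamma m}\,\big(\ln(\gamma\sqrt d)\big)^{-Ck}.$$

We have not optimized the constants.

### 3.1 Proving the Bound for Linear Classifiers

The construction has about $\gamma\sqrt d$ candidate targets, all of which label the data in the same way. Every data point is far from at least one candidate. The learner cannot tell which candidate is the target, so it has to serve all of them.

Restricted to a common subspace, each candidate may be slightly wrong on many points. These small violations are repaired in private coordinates, which cannot be learned for unseen points. We first reduce the theorem to a question about the common subspace.

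**Definition 3.3 (spiked vector)** A *spiked vector* with parameters $(K,B,L)$ is a random pair $(J,z)$, with $J\in\{1,\dots,K\}$ and $z\in\mathbb R^K$, that always satisfies

$$\|z\|\le B,\qquad z(J)\ge\tfrac12,\qquad z(l)\ge-L/K\ \text{ for all } l.$$

**Lemma 3.4** *Let $d\ge128$, and let $(J,z)$ be a spiked vector with $\gamma\le1/(8B)$ and $K\ge2L\gamma\sqrt d$.*

*(a) For every probability distribution $\pi$ on $\{1,\dots,K\}$,*

$$\mathcal R_{\rm lin}\ge\frac d{2048\,m}\ \inf_{w\in\mathbb R^K}\mathbb E\big[\pi(J)\,I(w^Tz\le0)\big].$$

*(b) If $y$ is a uniform sign independent of $z$, then*

$$\mathcal R_k\ge\frac d{1024\,m}\cdot\frac{2^{-k}}K\ \inf_{A\in\mathbb R^{k\times K},\ g}\Pr\big[g(yAz)\ne y\big].$$

**Proof:** In part (a) put $k=1$, and in part (b) let $\pi$ be uniform. We build a random problem and bound the average error of an arbitrary learner.

*The problem.* Let $M=\lfloor d/128\rfloor\ge d/256$. Work in $\mathbb R^K\oplus\mathbb R^{M+1}\oplus\mathbb R^{k+2}$, and let $u_0,\dots,u_M$ be an orthonormal basis of the middle summand. For $t=1,\dots,M$, draw independently a copy $(J_t,z_t)$ of the spiked vector, a uniform sign $y_t$, and a uniform unit vector $\theta_t\in\mathbb R^{k+2}$. Put

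$$x_t=\frac{y_t}{2B}\,z_t+\frac12u_t+\rho_t\theta_t,\qquad\rho_t=\sqrt{\frac34-\frac{\|z_t\|^2}{4B^2}}.$$

Then $\|x_t\|=1$ and $1/\sqrt2\le\rho_t\le1$. Let $\mathcal D$ give mass $1/(2m)$ to each $x_t$ and the rest to $u_0$. Independently draw $j\sim\pi$, and set

$$h=4B\gamma\,e_j+\frac1{2\sqrt M}\sum_{t=1}^My_tu_t+\alpha u_0,$$

where $\alpha>0$ is chosen so that $\|h\|=1$. Since $4B\gamma\le1/2$, we have $\alpha\ge1/\sqrt2$. Moreover,

$$y_t\nu(x_t)=2\gamma z_t(j)+\frac1{4\sqrt M}\ \ge\ -\frac1{\sqrt d}+2\sqrt{\frac2d}\ \ge\ \sqrt{\frac2d}. \tag{3}$$

So $x_t$ has label $y_t$ for every value of $j$, and the problem obeys $F$ by (∗). If $j=J_t$, the equality in Eqn. 3 also gives $|\nu(x_t)|\ge\gamma$.

*The error.* Generate the sample by drawing $m$ indices in $\{0,\dots,M\}$ with the above masses, independently of everything else. The labeled sample does not depend on $j$. Hence

$$\mathbb E[E_\gamma(f)]\ge\frac1{2m}\sum_{t=1}^M\mathbb E\big[\pi(J_t)\,I(f(x_t)\ne y_t)\big].$$

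Index $t$ is missed with probability $(1-1/(2m))^m\ge1/2$. Given that it is missed, $f$ is independent of $(J_t,z_t,y_t,\theta_t)$. The right-hand side is therefore at least $\beta M/(4m)\ge\beta d/(1024m)$, where $\beta$ is the infimum of $\mathbb E[\pi(J_t)I(f(x_t)\ne y_t)]$ over $t$ and over *fixed* classifiers $f$ of the permitted form.

*Part (a).* For a fixed linear classifier, $f(x_t)=\operatorname{sign}(y_tw^Tz_t+b_t)$, where $w\in\mathbb R^K$ is fixed and $b_t$ depends only on $(z_t,\theta_t)$. If $w^Tz_t\le0$, the argument of the sign is no larger for $y_t=1$ than for $y_t=-1$. At least one of the two values of $y_t$ then gives an error. Thus $\beta\ge\frac12\inf_w\mathbb E[\pi(J)I(w^Tz\le0)]$.

*Part (b).* A matrix with $k$ rows acts on $\mathbb R^{k+2}$ through the orthogonal projection onto some $k$-dimensional subspace. By Archimedes' theorem, the projection of $\theta_t$ is uniform in the unit ball of that subspace.

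Let $\xi$ be uniform in the ball of radius $1/\sqrt2$ there, independently of $(z_t,y_t)$. Given $(z_t,y_t)$, the density of the projection of $\rho_t\theta_t$ is at least $2^{-k}$ times the density of $\xi$. We may thus replace this projection by $\xi$ at the cost of a factor $2^{-k}$. Once $\xi$ is fixed, the prediction is a fixed function of $y_tAz_t$, for a fixed $k\times K$ matrix $A$. This gives the required bound on $\beta$. ∎

We now need a spiked vector on which no linear functional $w$ is reliably positive. If the entries of $w$ have a substantial positive mean, lowering every coordinate of $z$ by $L/K$ defeats it. However, $w$ can cancel its mean with a few very negative entries. The next lemma shows that random averages detect such entries at some scale. It is an elementary quantitative relative of Spitzer's criterion for random walks [Spi56].

**Lemma 3.5** *Let $X$ be a real random variable with $\sigma=\mathbb E|X|>0$, $\mathbb EX\le\sigma/3$ and $|X|\le2^T\sigma$, for an integer $T\ge 0$. Let $\bar X_r$ be the average of $r$ independent copies of $X$. Then*

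$$\sum_{i=0}^T\Pr\big[\bar X_{2^i}\le-\sigma/12\big]\ge\frac1{48}.$$

**Proof:** Scale so that $\sigma=1$. The positive and negative parts of $X$ satisfy $\mathbb EX_+\le2/3$ and $\mathbb EX_-\ge1/3$. Put $p_i=\Pr[X\le-2^{i+1}]$. Taking expectations in the pointwise inequality

$$X_-\le\frac1{12}+2\,I\Big(X\le-\frac1{12}\Big)+\sum_{i=0}^T2^{i+1}I\big(X\le-2^{i+1}\big)$$

gives $\Pr[X\le-1/12]+\sum_i2^ip_i\ge1/8$. If the first term is at least $1/16$ we are done. So assume $\sum_i2^ip_i\ge1/16$.

Fix $i$ and put $r=2^i$. Markov's inequality gives $rp_i\le1/2$. Hence one of the $r$ copies is at most $-2r$ with probability at least $1-e^{-rp_i}\ge\frac34rp_i$. Condition on the position of the first such copy.

If there are other copies, then $p_i\le1/4$, so the positive part of each has conditional mean at most $(2/3)/(3/4)=8/9$. With conditional probability at least $1/2$, these positive parts sum to at most $16r/9$. In that case $\bar X_r\le-2/9$. Therefore $\Pr[\bar X_r\le-1/12]\ge\frac38rp_i$. Summing over $i$ gives at least $3/128>1/48$. ∎

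Giving equal probability to all scales would lose a factor $\log K$. We avoid this loss by making the larger scales rarer and placing their spikes on likelier candidates.

**Lemma 3.6** *Let $K=2^T\ge16$, and let $\pi(j)$ be proportional to $j^{-1/2}$. There is a spiked vector with parameters $(K,361,6)$ such that, for every $w\in\mathbb R^K$,*

$$\mathbb E\big[\pi(J)\,I(w^Tz\le0)\big]\ge10^{-4}/K.$$

**Proof:** For $0\le i\le T$, draw independent uniform indices $l_1,\dots,l_{2^i}\in\{1,\dots,K\}$ and let $v_i=2^{-i/2}\sum_te_{l_t}$. Replace $v_i$ by $0$ if its norm exceeds $15$.

Before replacement, $\|v_i\|^2-1$ is nonnegative and has mean at most $2^i/K$. The probabilities of replacement therefore sum to at most $\sum_i2^i/(224K)\le1/112$.

Let $K_i=\lceil K2^{-i/2}\rceil\le2K2^{-i/2}$. Define $(J,z)$ by the following mixture.

- With probability $1/2$, take $J$ uniform in $\{1,\dots,K\}$ and $z=e_J-(6/K)\mathbf 1$.
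- Otherwise choose a scale $i\in\{0,\dots,T\}$ with probability proportional to $2^{-i/4}$. Take $J$ uniform in $\{1,\dots,K_i\}$, independently of $v_i$, and let $z=e_J+24v_i$.

This is a spiked vector with the stated parameters. Since $\sum_i2^{-i/4}<7$, scale $i$ has overall probability at least $2^{-i/4}/14$. Since $\pi(j)\ge1/(2\sqrt{Kj})$, we have $\pi(j)\ge1/(2K)$ for all $j$, and $\pi(j)\ge2^{i/4}/(3K)$ for $j\le K_i$.

The claim is immediate for $w=0$. Otherwise let $X$ be a uniformly random entry of $w$, and put $\sigma=\mathbb E|X|$. Note that $|X|\le K\sigma$.

Suppose first that $\mathbb EX>\sigma/3$. In the first branch, $w^Tz=w(J)-6\,\mathbb EX$, and $w(J)\le2\sigma$ with probability at least $1/2$. This branch contributes at least $1/(8K)$.

Suppose now that $\mathbb EX\le\sigma/3$. Let $P_i=\Pr[w^Tv_i\le-2^{i/2}\sigma/12]$. By Lemma 3.5,

$$\sum_iP_i\ge\frac1{48}-\frac1{112}=\frac1{84}.$$

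At scale $i$ we have $\mathbb E|w(J)|\le K\sigma/K_i\le2^{i/2}\sigma$. So $w(J)\le2\cdot2^{i/2}\sigma$ with probability at least $1/2$, independently of $v_i$. When this event and the event defining $P_i$ both occur, $w^Tz\le0$. Hence

$$\mathbb E\big[\pi(J)\,I(w^Tz\le0)\big]\ge\sum_{i=0}^T\frac{2^{-i/4}}{14}\cdot\frac{2^{i/4}}{3K}\cdot\frac{P_i}2\ge\frac1{7056K}.\qquad∎$$

**Proof of Theorem 3.1:** The upper bound is Lemma 2.4. For the lower bound, let $K$ be the least power of two that is at least $12\gamma\sqrt d$. Then $16\le K<24\gamma\sqrt d$. The assumptions on $\gamma$ give $d\ge128$ and $\gamma\le1/(8\cdot361)$. By Lemmas 3.4(a) and 3.6,

$$\mathcal R_{\rm lin}\ge\frac d{2048\,m}\cdot\frac{10^{-4}}{24\gamma\sqrt d}\ge10^{-9}\,\frac{\sqrt d}{\gamma m}.\qquad∎$$

### 3.2 Proving the Bound for Projected Classifiers

Against an arbitrary decision rule $g$, the distributions of $Az$ and $-Az$ must overlap, whatever the matrix $A$. We take $z$ to be a random combination of a spike and $O(k)$ random averages. With non-negligible probability, some admissible choice of coefficients puts this combination in the kernel of $A$. On a box of coefficients centered at that choice, $Az$ is symmetric and says nothing about the label.

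**Lemma 3.7** *There are absolute constants $K_0$ and $C_1$ such that the following holds for $K\ge K_0$ and $1\le k\le\ln K$. Some spiked vector with parameters $(K,1703,8200k)$ satisfies*

$$\Pr[g(yAz)\ne y]\ge(\ln K)^{-C_1k}$$

*for every $A\in\mathbb R^{k\times K}$ and every measurable $g$, where $y$ is an independent uniform sign.*

**Proof:** Put $c_l=e_l-\mathbf 1/K$, $q=2k+1$ and $T=\lceil\log_2(8kK)\rceil$.

*The construction.* To draw a *probe*, choose $s$ uniformly in $\{0,\dots,T\}$, draw $8k2^s$ independent uniform indices $l_t$, and set

$$v=2^{-s}\sum_tc_{l_t},\qquad\tilde v=2^{-s}\sum_te_{l_t}.$$

The entries of $\tilde v$ are nonnegative and sum to $8k$.

Let $\bar\lambda=340/k$. Let $Q$ be the least integer for which $\eta=2^{-Q}\bar\lambda$ is at most $1/(24k^2K)$. To draw a *weight*, choose $r$ uniformly in $\{0,\dots,Q\}$, and then a uniform point of $[-\eta,2^r\eta]$.

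Draw independently a uniform index $J$, a number $\lambda_0$ uniform in $[1,3]$, probes $v_1,\dots,v_q$, and weights $\lambda_1,\dots,\lambda_q$. Let

$$z=\lambda_0c_J+\sum_{i=1}^q\lambda_iv_i. \tag{4}$$

If $\|z\|>1703$, replace $z$ by $e_J$.

The vector in Eqn. 4 is the orthogonal projection of $\tilde z=\lambda_0e_J+\sum_i\lambda_i\tilde v_i$ onto $\mathbf 1^\perp$. Negative weights lower each coordinate of $\tilde z$ by at most $8kq\eta\le1/K$. The projection lowers each coordinate by at most $(3+8kq\bar\lambda)/K\le(3+8160k)/K$. Thus $z(l)\ge-8200k/K$ for all $l$, and $z(J)\ge1-8200k/K\ge1/2$ when $K_0$ is large. So $(J,z)$ has the stated parameters.

For the analysis, let

$$p=\frac1{48(T+1)},\qquad N=2k\Big\lceil C_0\frac kp\ln\frac1p\Big\rceil=O(\ln^4K).$$

We may generate the $q$ probes by first drawing a pool of $N$ independent probes and then selecting a uniformly random $q$-subset. From now on $v_1,\dots,v_N$ denotes the pool.

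Fix $A$. For $w\in\mathbb R^k$, write $X_l=w^TAc_l$. Let $Y=\sum_{t=1}^{8k}X_{l_t}$ for independent uniform indices $l_t$, and let $\sigma(w)=\mathbb E|Y|$. Note that $\sum_lX_l=0$.

*Step 1: for at least half of the indices $j$, we have $|X_j|\le7\sigma(w)$ for all $w$.*

Consider the $8k+1$ exchangeable vectors $b_0=Ac_J$ and $b_t=Ac_{l_t}$. Their leverage scores are

$$\tau_t=\sup_w\frac{(w^Tb_t)^2}{\sum_{t'}(w^Tb_{t'})^2}=b_t^T\Big(\sum_{t'}b_{t'}b_{t'}^T\Big)^{+}b_t,$$

where $0/0=0$ and $+$ denotes the pseudoinverse. They sum to at most $k$, so $\Pr[\tau_0>1/2]\le2k/(8k+1)\le1/4$.

Hence for at least half of the values $j$ of $J$, the event $\tau_0\le1/2$ has conditional probability at least $1/2$. On that event, $X_j^2\le\sum_tX_{l_t}^2$ for all $w$. Let $\varepsilon_t$ be independent uniform signs. For such $j$, symmetrization and Khinchine's inequality give

$$\sigma(w)\ge\frac12\,\mathbb E\Big|\sum_t\varepsilon_tX_{l_t}\Big|\ge\frac1{2\sqrt3}\,\mathbb E\Big(\sum_tX_{l_t}^2\Big)^{1/2}\ge\frac{|X_j|}{4\sqrt3}\ge\frac{|X_j|}7.$$

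*Step 2: with probability at least $0.98$, for every $w$ the pool contains $k$ probes with $w^TAv\le-\sigma(w)/12$.*

By Jensen's inequality, $\mathbb E|X_l|\le\sigma(w)$ for a uniform index $l$. If $\sigma(w)=0$, all the $X_l$ vanish and every probe qualifies.

Otherwise, $\mathbb EY=0$ and $|Y|\le8kK\sigma(w)\le2^T\sigma(w)$. Given $s$, the variable $w^TAv$ is an average of $2^s$ independent copies of $Y$. By Lemma 3.5, the halfspace $\{a:w^Ta\le-\sigma(w)/12\}$ has mass at least $p$ under the distribution of $Av$.

Split the pool into $2k$ equal batches. By Theorem 2.6, the image of a batch under $A$ meets all these halfspaces with probability at least $0.99$. By Markov's inequality, at least $k$ batches do so with probability at least $0.98$.

*Step 3: with probability at least $0.99$, the vector in Eqn. 4 has norm at most $1703$ for every selection from the pool and all values of the coefficients.*

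Expand $\|\sum_{i\in S}\tilde v_i\|^2$, for a $q$-subset $S$, as a sum over pairs of sampled indices. The diagonal terms contribute at most $8kq\le24k^2$. The other terms are nonnegative, and their sum over the *whole* pool has mean at most $(8kN)^2/K$. This mean is at most $0.01$ when $K_0$ is large.

So with probability at least $0.99$, every $q$-subset has $\|\sum_{i\in S}\tilde v_i\|^2\le24k^2+1\le25k^2$. The vectors $\tilde v_i$ are nonnegative and $|\lambda_i|\le\bar\lambda$, so $\|z\|\le\|\tilde z\|\le3+5k\bar\lambda=1703$.

*Step 4: a sparse combination in the kernel.*

With probability at least $0.5-0.02-0.01>2/5$, the index $J$ and the pool satisfy the conclusions of Steps 1–3. Fix such an outcome, and let

$$\mathcal P=\Big\{\lambda\in\mathbb R^N:\ 0\le\lambda_i\le168/k,\ \ \sum_i\lambda_i\le168\Big\}.$$

For any $w$, put weight $168/k$ on the $k$ probes given by Step 2. This shows that

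$$\min_{\lambda\in\mathcal P}\ w^T\sum_i\lambda_iAv_i\ \le\ -14\sigma(w)\ \le\ w^T(-2Ac_J).$$

By the separation theorem, some $\lambda\in\mathcal P$ solves $\sum_i\lambda_iAv_i=-2Ac_J$. Let $\lambda^*$ be a vertex of the polytope of solutions. Apart from the bounds on individual coordinates there are only $k+1$ constraints, so at most $k+1$ coordinates of $\lambda^*$ lie strictly between their bounds. At most $k$ coordinates equal $168/k$. The support of $\lambda^*$ is therefore contained in some $q$-subset $S^*$.

*Step 5: symmetry.*

The selected subset equals $S^*$ with probability at least $N^{-q}$. For $i\in S^*$, let $r_i\ge 0$ be the least integer with $2^{r_i}\eta\ge2\lambda_i^*+\eta$. Then $r_i\le Q$, because $2\lambda_i^*+\eta\le\bar\lambda$.

The interval $[-\eta,2\lambda_i^*+\eta]$ has midpoint $\lambda_i^*$ and covers at least half of $[-\eta,2^{r_i}\eta]$. So with probability at least $(2Q+2)^{-q}$, every weight $\lambda_i$ is drawn with exponent $r_i$ and falls in this interval.

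Condition on all these events. By Step 3, $z$ is not replaced, and

$$Az=(\lambda_0-2)Ac_J+\sum_{i\in S^*}(\lambda_i-\lambda_i^*)Av_i.$$

The coefficients are independent and symmetric about zero. Hence $yAz$ is conditionally independent of $y$, and $g$ errs with conditional probability $1/2$. Altogether,

$$\Pr[g(yAz)\ne y]\ge\tfrac15\big(N(2Q+2)\big)^{-(2k+1)}.$$

Since $N=O(\ln^4K)$ and $Q=O(\ln K)$, the lemma follows. ∎

**Proof of Theorem 3.2:** Put $\Lambda=\gamma\sqrt d\ge C$, where $C$ is sufficiently large.

If $k>\ln\Lambda$, then $(\ln\Lambda)^{Ck}\ge\Lambda^C\ge32\Lambda$. The claim then follows from Lemma 2.5, which gives $\mathcal R_k\ge\sqrt d/(32\Lambda\gamma m)$.

If $k\le\ln\Lambda$, let $K=\lceil16400k\Lambda\rceil$. Then $K_0\le K\le\Lambda^2$ and $k\le\ln K$. The spiked vector of Lemma 3.7 meets the conditions of Lemma 3.4, and part (b) gives

$$\mathcal R_k\ge\frac d{1024\,m}\cdot\frac{2^{-k}}{16401\,k\Lambda}\,(2\ln\Lambda)^{-C_1k}\ge\frac{\sqrt d}{\gamma m}\,(\ln\Lambda)^{-Ck}.\qquad∎$$

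## 4 Analysis

The lower bounds are caused by the form of the classifier. To see this we verify Eqn. 1. The argument is a routine combination of weighted voting by specialists [Blu97, FSSW97] with the sign estimator of one-bit compressed sensing [PV13]. We include it for comparison and claim no novelty for it.

**Proposition 4.1** *For all $F$, $m$, $k$ and $\gamma>0$, we have $\mathcal R_k\le3e^{-\gamma^2k/(4\pi)}+2k/m$. In particular, $\mathcal R=O(\ln(\gamma^2m)/(\gamma^2m))$ when $\gamma^2m\ge2$.*

**Proof:** Let the rows $a_1,\dots,a_k$ of $A$ be independent standard Gaussian vectors, and put $\tau=\gamma/\sqrt{2\pi}$. Each $u\in\{-1,1\}^k$ defines a specialist with score $s_u(x)=u^TAx/k$. It votes for the sign of its score if $|s_u(x)|\ge\tau$, and abstains otherwise.

Start with unit weights and pass through the sample, predicting by weighted majority. After a mistake, multiply the weights of correct voters by $3/2$ and those of wrong voters by $1/2$. The total weight never increases.

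Let $u_i^*=\operatorname{sign}(a_i^Th)$. For a fixed point $x$, the score $s_{u^*}(x)$ is distributed as

$$\frac1k\sum_{i=1}^k\Big(\nu|G_i|+\sqrt{1-\nu^2}\,G_i'\Big),$$

where $\nu=\nu(x)$ and the $G_i,G_i'$ are independent standard normal variables. This function of the normals is $k^{-1/2}$-Lipschitz and has mean $\sqrt{2/\pi}\,\nu$.

Call $x$ *bad* if $ys_{u^*}(x)\le\sqrt{2/\pi}\,|\nu|-\tau$. By Gaussian concentration, this has probability at most $e^{-\gamma^2k/(4\pi)}$. If $x$ is not bad, then $u^*$ does not vote wrongly on it. If in addition $|\nu|\ge\gamma$, then $u^*$ votes correctly.

Let $W$ be the number of bad examples, and let $V$ be the number of mistakes on which $u^*$ voted correctly. Then $(3/2)^V2^{-W}\le2^k$, so $V\le2(k+W)$. At most $V+W\le2k+3W$ mistakes are made on distant points. Output the vote held just before a uniformly random round. It is a function of $Ax$ and satisfies the first claim. For the second, take $k=\lceil4\pi\gamma^{-2}\ln(\gamma^2m)\rceil$. ∎

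The table evaluates Theorem 3.1 for three margin distributions. The entries hold up to constant factors, for $1/\sqrt d\le\gamma\le1/3000$. The bound of Proposition 4.1 is the same in all three cases.

| Margin distribution | $d$ | $\mathcal R_{\rm lin}$ |
|---|---|---|
| no assumption | $m$ | $1/(\gamma\sqrt m)$ |
| $F(t)=\min\{1,2t\}$ | $m^{2/3}$ | $1/(\gamma m^{2/3})$ |
| hard margin $\gamma_0\ge m^{-1/2}$ | $\gamma_0^{-2}$ | $1/(\gamma\gamma_0m)$ |

**The dimension of the projection.** Let $F\equiv1$ and fix $\gamma\le1/C$. Theorem 3.2 and Lemma 2.4 give $\mathcal R_k=m^{-1/2-o(1)}$ whenever $k=o(\log m/\log\log m)$. Proposition 4.1 gives $\mathcal R_k=O(\log m/m)$ once $k\ge4\pi\gamma^{-2}\ln m$. For fixed $\gamma$, choosing the projection from labeled data can thus save at most a factor $O(\log\log m)$ in dimension over choosing it at random.

**Errors weighted by distance.** Suppose that an error at $x$ costs $|\nu(x)|^p$ for a fixed $p\ge1$, and that $d\ge3000^2$. Lemma 2.4, together with Theorem 3.1 at $\gamma=1/3000$, shows that the minimax cost for linear classifiers is $\Theta(\sqrt d/m)$, with constants depending on $p$. Discounting nearby errors more steeply does not improve the rate.

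**Identifiability of the target.** In our construction several hyperplanes induce the same labels. For $F\equiv1$ this is not essential. Move mass $1/(2m)$ from $u_0$ to the uniform distribution on the sphere, so that $h$ becomes the only hyperplane with zero error. The sample misses both this component and a given $x_t$ with probability at least $1/4$. The proof of Lemma 3.4 applies on that event, with the constants halved.

### 4.1 Comparison with Existing Bounds

Bounds on the total error are by now well understood. Kabán and Durrant [KD17] refined the random projection approach of [GHR02]. Grønlund, Kamma and Larsen [GKL20] obtained nearly tight margin bounds, and Larsen and Schalburg [LS25] obtained tight ones. For noise-free halfspaces the support vector machine is an optimal learner, in terms of both the dimension [BHMZ20] and the margin [HK21]. Lemmas 2.4 and 2.5 likewise give total error $\Theta(d/m)$ for $d\ge8$, with or without the restriction to linear outputs. These results do not locate the errors.

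Shawe-Taylor [ST98] bounds the probability of an error on a test point that is far from the *learned* hyperplane. Our distances are measured from the target, so a learner gains nothing by having low confidence on a clear case.

The closest error criterion is the robust mistake bound of Guruganesh, Liu, Schneider and Wang [GLSW21], which counts only the online mistakes that are far from the true boundary. They obtain upper bounds that depend on the dimension. For independent examples in unrestricted dimension, the best lower bound we know from the literature is the $\Omega(1/(\gamma^2m))$ of Lemma 2.5. Theorem 3.1 improves it for linear classifiers by the optimal factor $\gamma\sqrt d$. By Proposition 4.1, an argument that applies to all classifiers could gain at most a logarithm.

Restricting the form of the output is known to be costly in other settings. For logistic regression, Hazan, Koren and Levy [HKL14] proved slow rates for linear predictors, and Foster et al. [FKL+18] avoided them with improper ones. That separation concerns the logistic loss under a norm constraint. Ours concerns classification errors with noise-free labels, and allows every halfspace as output. Daniely, Lazic, Singer and Talwar [DLST16] show that nonlinear decoding can reduce the size of a sketch. Their lower bound concerns representation, whereas in Theorem 3.2 a perfect one-dimensional projection exists but cannot be learned. Finally, Tosh and Hsu [TH22] use specialists to obtain guarantees on subpopulations, in the spirit of Proposition 4.1.

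## 5 Conclusions

We determined, up to constant factors, how well a linear classifier can be learned on the points far from the target hyperplane, for every margin distribution of Definition 2.2 and for distances between $1/\sqrt d$ and a small constant. The exponential decay in the projection profile holds for the projected target, but no learner with linear output achieves it together with a fast estimation term. The Perceptron is already optimal among such learners.

Two gaps remain. For unrestricted classifiers, Lemma 2.5 and Proposition 4.1 differ by a factor $\ln(\gamma^2m)$. For fixed small $\gamma$ and no margin assumption, the dimension at which the rate improves is determined only up to a factor $\log\log m$.
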